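# Singularity-Free Kernel Representations and Flat Outputs of LPV Systems on Compact Convex Scheduling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory behind the Fundamental Lemma for Linear Parameter-Varying (LPV) systems describes a system with $n_{\rm y}$ outputs by $n_{\rm y}$ difference equations that are valid for almost every scheduling trajectory. We ask how many equations are needed if they must be valid for every scheduling trajectory. We consider discrete-time state-space models on a compact convex scheduling set with non-empty interior, where all coefficients are analytic functions of finitely many scheduling samples. For completely observable models, we prove that $n_{\rm y}$ equations suffice if $n_{\rm y}\ge2$, whereas a single output may need two. For structurally observable models with an everywhere invertible state matrix, we determine the least number in all cases. By duality, every completely reachable model with at least two inputs has a flat output without singularities.

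## I. Introduction

The Fundamental Lemma [1] recovers a controllable *Linear Time-Invariant* (LTI) behaviour from one persistently exciting trajectory, by showing that the data and the system have the same annihilators. Verhoek, Tóth, Haesaert and Koch [2] carry this reasoning over to LPV systems, using the behavioural framework of [3], [4]. One of their steps eliminates the state, which turns a *State-Space* (SS) model with $n_{\rm y}$ outputs into a kernel representation with $n_{\rm y}$ rows. Elimination divides by functions of the scheduling variable, so the two representations agree only almost everywhere. Clearing denominators does not repair this, because the equations can then have spurious solutions. In the example of Section V, they admit an infinite-dimensional solution space where the true behaviour has dimension two. Later work starts from a kernel representation with shifted-affine dependence [5], or compares SS models with each other [6]. To our knowledge, the number of equations needed to describe an SS model along *every* scheduling trajectory has not been studied.

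We determine this number for completely observable models on a compact convex scheduling set, with coefficients that are analytic in finitely many scheduling samples. With two or more outputs, no additional equation is needed, whatever the state dimension and the number of scheduling variables. With one output, two equations always suffice, and one may not. The dual statement is that completely reachable models with at least two inputs have a single flat output that works along all scheduling trajectories. Both statements follow from a theorem on completing the observability pencil to a unimodular matrix. The resulting coefficients may involve past and future scheduling samples, and the order may have to exceed the lag of [2] by an arbitrary amount.

The closest earlier results concern two neighbouring settings. For *constant* parameters, completion follows from the theorems of Horrocks, Quillen and Suslin [7], which require commutativity. For differential equations with coefficients polynomial in *time*, Stafford [8] proved that stably free modules of rank at least two are free. Quadrat and Robertz [9] made this constructive and deduced flatness of controllable systems with at least two inputs. Our threshold is the same as theirs, but Stafford's argument uses that the operator ring is simple and Noetherian, and the ring considered here is neither. Bézout polynomial fractions of a given discrete-time time-varying system are studied in [10]. In the LPV problem, one shift-invariant formula must serve all scheduling trajectories at once. Our proof combines two standard devices, the transvections used in cancellation theorems [11] and path lifting in Banach algebras, with a new construction (Lemmas 3 and 4) that returns from infinite series to exact finite formulas.

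Section II states the problem and Section III introduces the operators that we need. Section IV contains the supporting lemmas and the main theorems. Section V treats affine dependence and gives examples, and Section VI concludes.

*Notation:* Let $\mathbb N=\{0,1,\dots\}$. The forward shift is $\mathrm q$, the unit vectors are $e_i$, and $\operatorname{col}$ stacks its arguments. We write $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm.

## II. Problem statement

Unless stated otherwise, $\mathbb P\subset\mathbb R^{n_{\rm p}}$ is compact and convex with non-empty interior. The set $\mathbb P^{\mathbb Z}$ of scheduling trajectories is compact in the product topology.

**Definition 1 (Pole-free coefficient).** A function $f:\mathbb P^{\mathbb Z}\to\mathbb R$ is *pole-free* if $f(p)=\varphi(p(-d),\dots,p(d))$ for some $d$ and some $\varphi$ that is real-analytic on a neighbourhood of $\mathbb P^{2d+1}$. These functions form a ring $\mathcal F$. We write $(f\diamond p)(k)=f(\mathrm q^kp)$.

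Thus $\mathcal F$ is a subring of the field $\mathcal R$ of meromorphic coefficients of [2], taken over the interior of $\mathbb P$. Consider
$$
\mathrm qx=(A\diamond p)x+(B\diamond p)u,\qquad y=(C\diamond p)x+(D\diamond p)u, \tag{1}
$$
with matrices over $\mathcal F$, $n\ge1$ states, $n_{\rm u}$ inputs and $n_{\rm y}\ge1$ outputs. Let $\mathfrak B_p$ be the set of all $w=\operatorname{col}(u,y)$ on $\mathbb Z$ for which some $x$ satisfies (1).

**Definition 2 (Exact kernel representation).** A polynomial matrix $R=\sum_iR_i\xi^i$ with coefficients over $\mathcal F$ is *exact* if
$$
\mathfrak B_p=\Big\{w\ \Big|\ \sum\nolimits_i(R_i\diamond p)\,\mathrm q^iw=0\Big\}\quad\text{for every }p\in\mathbb P^{\mathbb Z}.
$$
The least number of rows of an exact $R$ is denoted by $\mathbf r(\mathfrak B)$. If there is none, then $\mathbf r(\mathfrak B)=\infty$.

*Problem statement:* Determine $\mathbf r(\mathfrak B)$. In particular, when does it equal $n_{\rm y}$, the number of rows that suffices almost everywhere?

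## III. LPV operators and representations

### A. Pole-free operators

The ring $\mathcal F$ contains the polynomials in the scheduling samples. It is closed under shifts, under time reversal, and under the substitutions $p\mapsto p^\circ+t(p-p^\circ)$ with constant $p^\circ\in\mathbb P$ and $t\in[0,1]$. An element without zeros is invertible in $\mathcal F$.

A non-zero $f\in\mathcal F$ is non-zero on an open dense set. By Baire's theorem, the trajectories $p$ for which $f\diamond p$ never vanishes are dense. The same holds for finitely many non-zero elements simultaneously.

Let $\overrightarrow f(p)=f(\mathrm qp)$ and $\overleftarrow f(p)=f(\mathrm q^{-1}p)$. The rule $\xi f=\overrightarrow f\xi$ defines the rings $\mathcal F[\xi]$ and $\mathcal F[\xi,\xi^{-1}]$. For a fixed $p$, a matrix $F=\sum_iF_i\xi^i$ acts on signals by
$$
(Fz)(k)=\sum\nolimits_i(F_i\diamond p)(k)\,z(k+i). \tag{2}
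$$
Products act by composition. Matrices over $\mathcal F[\xi]$ also act on signals defined on $\mathbb N$. A square matrix is *unimodular* if it has a two-sided inverse over $\mathcal F[\xi]$.

### B. Summable operators

Let $\mathcal W$ consist of the series $\sum_{i\in\mathbb Z}F_i\xi^i$ with continuous coefficients on $\mathbb P^{\mathbb Z}$ and
$$
\|F\|=\sum\nolimits_i\max_p|F_i(p)|<\infty .
$$
We use the same norm for matrices. With the multiplication rule above, $\mathcal W$ is a Banach algebra. So is the subalgebra $\mathcal W_+$ of series without negative powers.

By the Neumann series, left invertibility of a matrix is an open property over either algebra. By the Stone–Weierstrass theorem, $\mathcal F[\xi]$ is dense in $\mathcal W_+$ and $\mathcal F[\xi,\xi^{-1}]$ is dense in $\mathcal W$. A matrix $F$ over $\mathcal W_+$ acts by (2) on bounded signals on $\mathbb N$, with gain at most $\|F\|$.

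### C. Observability, reachability and completion

As in [2], the observability matrix $\mathscr O_N$ has block rows $\mathsf o_1,\dots,\mathsf o_N$, where $\mathsf o_1=C$ and $\mathsf o_{i+1}=\overrightarrow{\mathsf o_i}A$. The reachability matrix $\mathscr R_N$ has block columns $\mathsf r_1,\dots,\mathsf r_N$, where $\mathsf r_1=B$ and $\mathsf r_{i+1}=A\overleftarrow{\mathsf r_i}$.

**Definition 3 (Observability and reachability).** The pair $(A,C)$ is *structurally observable* if $\mathscr O_n$ has rank $n$ over $\mathcal R$. It is *completely observable* if for every $p$ some $\mathscr O_N(p)$ has rank $n$. The pair $(A,B)$ is *completely reachable* if for every $p$ some $\mathscr R_N(p)$ has rank $n$.

Under complete observability, compactness gives one $N$ that works for all $p$. We denote the least one by $N_{\rm o}$.

**Definition 4 (Completion).** The *observability pencil* is
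$$
G=G(A,C)=\operatorname{col}(\xi I-A,\ C).
$$
It is *completable* if $UG=\operatorname{col}(I,0)$ for some unimodular $U$.

Model (1) reads $Gx=\operatorname{col}(Bu,\,y-Du)$. Partition a completion $U$ according to the sizes $n$ and $n_{\rm y}$. Then, for every $p$, on $\mathbb Z$ as well as on $\mathbb N$, (1) is equivalent to
$$
x=U_{11}Bu+U_{12}(y-Du),\qquad Rw=0, \tag{3}
$$
where
$$
R=\begin{bmatrix}U_{21}B-U_{22}D& U_{22}\end{bmatrix}. \tag{4}
$$
A completion therefore gives an exact representation with $n_{\rm y}$ rows.

## IV. Main results

We will deform $G$ into an LTI pencil and show that nearby pencils differ by a unimodular factor. This is easy over $\mathcal W_+$, but a polynomial matrix close to $I$ need not have a polynomial inverse. We therefore exchange columns one at a time, with the help of an auxiliary column.

### A. Exchange of columns

**Lemma 1 (Exchange).** *Let $h,h',v$ be columns such that $[H\ h\ v]$ and $[H\ h'\ v]$ are left invertible over $\mathcal F[\xi]$. Then $T[H\ h]=[H\ h']$ for some unimodular $T$.*

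*Proof.* Let $\alpha$ be the sum of the last two rows of a left inverse of $[H\ h\ v]$. Then $\alpha H=0$ and $\alpha h=\alpha v=1$. The matrix $T_1=I+(v-h)\alpha$ has inverse $I-(v-h)\alpha$ and satisfies $T_1[H\ h]=[H\ v]$. Construct $T_2$ in the same way from $h'$, and take $T=T_2^{-1}T_1$. ∎

Call an $s\times s$ polynomial matrix $M$ *monic with indices* $\nu_1,\dots,\nu_s\ge1$ if the $j$th column of $M-\operatorname{diag}(\xi^{\nu_1},\dots,\xi^{\nu_s})$ has degree less than $\nu_j$, for each $j$.

**Lemma 2 (Robust left invertibility).** *Let $F(\theta)$ and $K(\theta)$ be matrices over $\mathcal F[\xi]$ of bounded degree that depend continuously, in $\|\cdot\|$, on a parameter $\theta$. Suppose that $M=KF$ is monic with indices independent of $\theta$. If $F(\theta_0)z=0$ has only the zero solution on $\mathbb N$ for every $p$, then $F(\theta)$ is left invertible over $\mathcal F[\xi]$ for all $\theta$ near $\theta_0$.*

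*Proof.* Let $\Pi$ have the rows $\xi^ie_j^\top$ with $0\le i<\nu_j$. Since $M$ is monic, $\xi\Pi=\Gamma\Pi+JM$, with a companion matrix $\Gamma$ over $\mathcal F$ and a constant matrix $J$. The rows of $I$ are among those of $\Pi$, so repeated substitution gives
$$
\xi^kF=S_k\Pi+Q_kM,\qquad k\in\mathbb N. \tag{5}
$$
Here $Q_k$ is polynomial, and $S_k$ is a matrix over $\mathcal F$ that is continuous in $\theta$.

Take $\theta=\theta_0$ and fix $p$. Every vector $\eta$ equals $(\Pi z)(0)$ for a solution of $Mz=0$ on $\mathbb N$, and then $(Fz)(k)=S_k(p)\eta$. The hypothesis gives $\bigcap_k\ker S_k(p)=\{0\}$. By compactness, some $S=\operatorname{col}(S_0,\dots,S_N)$ has full column rank for every $p$.

Hence $\det(S^\top S)$ has a positive minimum, and it has no zeros for $\theta$ near $\theta_0$. For such $\theta$, stack the identities (5) for $k\le N$ and multiply by $(S^\top S)^{-1}S^\top$. As $M=KF$, this expresses $\Pi$, and hence $I$, as a polynomial left multiple of $F$. ∎

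In particular, taking $M=\xi I-A$ shows that the pencil of a completely observable pair is left invertible over $\mathcal F[\xi]$.

### B. Construction of the auxiliary column

The next lemma is the only step that requires a second output.

**Lemma 3 (Two preliminary columns).** *Let $(A,C)$ be completely observable, with $n_{\rm y}\ge2$ and $\|A\|\le\frac12$. There exist a column $v_0$ over $\mathcal F[\xi]$, and a column $g$ and a row $\ell$ of length $n_{\rm y}$ over $\mathcal F[\xi,\xi^{-1}]$, such that:*

1. *$[G\ v_0]$ is left invertible over $\mathcal W_+$;*
2. *$[G\ v_0\ \operatorname{col}(0,g)]$ is left invertible over $\mathcal W$;*
3. *$\ell g=1$.*

*Proof.* Fix a constant trajectory $p^\circ$. For $t\in[0,1]$, let the subscript $t$ denote substitution of $p^\circ+t(p-p^\circ)$ for $p$. This substitution commutes with the shift, so it is a ring homomorphism. It does not increase norms, and $G_t$ is continuous in $t$ by uniform continuity. If $L$ is a polynomial left inverse of $G$, then $L_tG_t=I$.

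The pencil $G_0$ is left invertible over $\mathbb R[\xi]$. By the Smith form, it has a completion $V(0)$ over $\mathbb R[\xi]$. Choose a partition $0=t_0<t_1<\dots$ of $[0,1]$ such that $\|G_t-G_{t_j}\|\,\|L\|<1$ on each $[t_j,t_{j+1}]$. On that interval, define
$$
V(t)=V(t_j)\big(I+(G_t-G_{t_j})L_{t_j}\big)^{-1}.
$$
This is a continuous path of invertible matrices over $\mathcal W_+$ with $V(t)G_t=\operatorname{col}(I,0)$. Let $Y(t)$ be its lower right $n_{\rm y}\times n_{\rm y}$ block. Then
$$
V(t)\begin{bmatrix}\xi I-A_t&0\\ C_t&I\end{bmatrix}=\begin{bmatrix}I&*\\0&Y(t)\end{bmatrix}.
$$
The matrix $\xi I-A_t=\xi(I-\xi^{-1}A_t)$ is invertible over $\mathcal W$. Hence so is $Y(t)$.

Call $I+fe_ie_j^\top$ with $i\ne j$ *elementary*. Let $\mathcal G$ be the set of products $\Delta E$ over $\mathcal W$, where $\Delta$ is diagonal and invertible and $E$ is a finite product of elementary matrices. This is a group, because conjugation by $\Delta$ preserves elementary matrices. By Gaussian elimination, it contains a neighbourhood of $I$. The set of $t$ with $Y(t)\in\mathcal G$ is therefore open and closed. It contains $0$, because the Euclidean algorithm diagonalises the real polynomial matrix $Y(0)$ by elementary row and column operations. Consequently, $Y(1)=\Delta E$.

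Put $v_*=V(1)^{-1}e_{n+1}$ and $g_*=E^{-1}e_2$. Then
$$
V(1)\,[G\ \ v_*\ \operatorname{col}(0,g_*)]=\begin{bmatrix}I&0&*\\0&e_1&\Delta e_2\end{bmatrix}.
$$
The first $n+2$ rows form a triangular matrix with invertible diagonal entries. Thus $v_*$ and $g_*$ have properties 1 and 2.

Approximate $v_*$ by a column $v_0$ over $\mathcal F[\xi]$. Approximate each factor of $E$ by an elementary matrix over $\mathcal F[\xi,\xi^{-1}]$, and let $\tilde E$ be the product. Then $\tilde E^{-1}$ also has entries in $\mathcal F[\xi,\xi^{-1}]$. Set $g=\tilde E^{-1}e_2$ and $\ell=e_2^\top\tilde E$. Property 3 holds exactly, and properties 1 and 2 persist for sufficiently close approximations. ∎

We now merge the two columns into one by means of a long time shift.

**Lemma 4 (Auxiliary column).** *Under the assumptions of Lemma 3, there is a column $v$ over $\mathcal F[\xi]$ such that $[G(A',C')\ v]$ is left invertible over $\mathcal F[\xi]$ for all pairs $(A',C')$ over $\mathcal F$ that are sufficiently close to $(A,C)$.*

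*Proof.* Write $v_0=\operatorname{col}(b,d)$ and $F=[G\ v_0\ \operatorname{col}(0,g)]$. Let $\Lambda_+$ be a left inverse of $[G\ v_0]$ over $\mathcal W_+$. By property 2 and density, there is a Laurent polynomial matrix $\Lambda$ such that $\Theta=I-\Lambda F$ satisfies $\|\Theta\|\le\frac12$.

Choose an integer $\kappa\ge1$ such that only powers $\xi^i$ with $|i|\le\kappa$ occur in $F$, $\Lambda$, $\Theta$, $\ell$ and $\ell d$. Put
$$
c_1=1+2\|b\|,\qquad c_2=c_1\|\ell C\|+\|\ell d\|.
$$
Choose an integer $m>2\kappa$ so large that
$$
(1+c_2)^{\kappa/(m-2\kappa)}<2,\qquad \|\Lambda_+\|\,\|g\|\,2^{1-\lfloor m/\kappa\rfloor}<1, \tag{6}
$$
and define the polynomial column $v=\operatorname{col}(b,\ d+g\xi^m)$.

Fix $p$, and let $\operatorname{col}(x,z)$ be annihilated by $[G\ v]$ on $\mathbb N$, that is,
$$
\mathrm qx=Ax-bz,\qquad Cx+dz+g\,\mathrm q^mz=0. \tag{7}
$$
Steps 1–3 show that this solution is zero. Extend $x$ and $z$ by zero to negative times, and put $\zeta(k)=\operatorname{col}(x(k),z(k),z(k+m))$ for $k\in\mathbb Z$.

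*1) The solution grows slowly.* Let $\omega(k)=|x(0)|+\max_{0\le j\le k}|z(j)|$. Since $\|A\|\le\frac12$, the first equation in (7) gives $|x(k)|\le c_1\omega(k+\kappa)$. Applying $\ell$ to the second equation gives
$$
|z(k+m)|\le c_2\,\omega(k+2\kappa),\qquad k\ge\kappa .
$$
Hence $\omega(k+m)\le\max\{\omega(\kappa+m),\,(1+c_2)\,\omega(k+2\kappa)\}$ for $k\ge\kappa$. It follows that $|\zeta(k)|=O(\gamma^k)$ with $\gamma=(1+c_2)^{1/(m-2\kappa)}$. By (6), $\gamma^\kappa<2$.

*2) The solution is bounded.* We have $(F\zeta)(k)=0$ for $k\ge0$. Thus $\zeta(k)=(\Theta\zeta)(k)$ for $k\ge\kappa$, and
$$
|\zeta(k)|\le\tfrac12\max_{|j-k|\le\kappa}|\zeta(j)|,\qquad k\ge\kappa. \tag{8}
$$
The non-decreasing function $\mu(k)=\max_{j\le k}|\zeta(j)|$ therefore satisfies $\mu(k)\le\max\{\mu(\kappa),\frac12\mu(k+\kappa)\}$. If $\mu(k)>\mu(\kappa)$ for some $k$, then $\mu(k+i\kappa)\ge2^i\mu(k)$ for all $i$, contradicting Step 1. Hence
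$$
Z:=\sup_{k\in\mathbb Z}|\zeta(k)|=\sup_{k\ge0}|\operatorname{col}(x(k),z(k))|<\infty .
$$

*3) The solution is zero.* Iterating (8) gives $|\zeta(k)|\le2^{-i}Z$ for $k\ge i\kappa$. On $\mathbb N$, the signal $g\,\mathrm q^mz$ involves only samples $z(j)$ with $j\ge m-\kappa$. It is therefore bounded by $\|g\|\,2^{1-\lfloor m/\kappa\rfloor}Z$. By (7),
$$
\operatorname{col}(x,z)=-\Lambda_+\operatorname{col}(0,\,g\,\mathrm q^mz)\quad\text{on }\mathbb N.
$$
The second inequality in (6) now forces $Z=0$.

*4) A monic multiple.* For any $(A',C')$, division by $\xi I-A'$ gives
$$
\xi^\kappa\ell C'=Q'(\xi I-A')+S'.
$$
Here $\deg Q'<2\kappa$, the row $S'$ has entries in $\mathcal F$, and both depend continuously on $(A',C')$. Using $\ell g=1$, we obtain
$$
\begin{bmatrix}I&0\\-Q'&\xi^\kappa\ell\end{bmatrix}[G(A',C')\ \ v]
=\begin{bmatrix}\xi I-A'&b\\ S'&\xi^{\kappa+m}+\xi^\kappa\ell d-Q'b\end{bmatrix}.
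$$
Since $m>2\kappa$, this matrix is monic with indices $1,\dots,1,\kappa+m$. Lemma 2 with $\theta=(A',C')$ finishes the proof. ∎

### C. The completion theorem

The following lemma supplies the lower bounds. A *free response* is an output of (1) with $u=0$.

**Lemma 5 (Rows and order).** *Let $(A,C)$ be completely observable and let $R_{\rm y}$ be a matrix over $\mathcal F[\xi]$ of degree $\nu$. Suppose that, for every $p$, each solution of $R_{\rm y}y=0$ on $\mathbb Z$ is a free response. Then $R_{\rm y}$ has at least $n_{\rm y}$ rows. If, in addition, each free response on $\mathbb N$ satisfies $R_{\rm y}y=0$ on $\mathbb N$ for every $p$, then $\nu\ge N_{\rm o}$.*

*Proof.* A solution on $\mathbb Z$ that vanishes at all negative times has $x(-N_{\rm o})=0$, so it is zero. If $R_{\rm y}$ has $s$ rows, then a signal supported on $[0,T-1]$ has $n_{\rm y}T$ entries and is subject to at most $s(T+\nu)$ equations. Letting $T\to\infty$ gives $s\ge n_{\rm y}$.

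Suppose $\nu<N_{\rm o}$. For some $p$ and some $x(0)\ne0$, the free response on $\mathbb N$ vanishes at all times $k<\nu$. Extend it by zero to negative times. The equation at a negative time involves only zero samples, so the extension is a solution on $\mathbb Z$. It must be zero, which contradicts complete observability. ∎

**Theorem 1 (Completion).** *Let $A$ and $C$ be pole-free, with $\mathbb P$ as in Section II. The pencil $G(A,C)$ is completable if and only if $(A,C)$ is completely observable and either $n_{\rm y}\ge2$, or $n_{\rm y}=1$ and $\det\mathscr O_n$ has no zeros.*

*Proof.* $\Longleftarrow$, $n_{\rm y}\ge2$: For $\rho>0$, the automorphism $\xi\mapsto\rho\xi$ of $\mathcal F[\xi]$ maps $G(A,C)$ to $\operatorname{diag}(\rho I,I)\,G(A/\rho,C)$. Scaling $A$ preserves complete observability, so we may assume $\|A\|\le\frac12$.

Call two pencils *equivalent* if they differ by a unimodular left factor. Take $v$ from Lemma 4, and let $(A',C')$ be close to $(A,C)$. Replace the columns of $G(A,C)$ by those of $G(A',C')$ one at a time. Each intermediate matrix is the pencil of a pair that is at least as close to $(A,C)$, so it is left invertible with $v$ appended. By Lemma 1, consecutive pencils are equivalent. Thus $G(A,C)$ is equivalent to all nearby pencils.

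This argument applies at each point of the path $G_t$ from Lemma 3, because every $(A_t,C_t)$ is completely observable and $\|A_t\|\le\frac12$. Since $[0,1]$ is connected, $G=G_1$ is equivalent to the completable LTI pencil $G_0$.

$\Longleftarrow$, $n_{\rm y}=1$: The matrix $T=\mathscr O_n$ is invertible over $\mathcal F$, and $G'=\operatorname{diag}(\overrightarrow T,1)\,G\,T^{-1}$ is in companion form. Its $i$th row is $\xi e_i^\top-e_{i+1}^\top$ for $i<n$, and its last row is $e_1^\top$. Moving the last row of $[G'\ e_n]$ to the top gives a lower triangular matrix with diagonal entries $\pm1$. Hence $G'$, and therefore $G$, is completable.

$\Longrightarrow$: By (3), a free response on $\mathbb N$ determines $x(0)$, which is complete observability. Let $n_{\rm y}=1$. Again by (3), the solutions of $U_{22}y=0$ are exactly the free responses, on $\mathbb Z$ and on $\mathbb N$. On $\mathbb N$ they form a space of dimension $n$, so $U_{22}\neq0$. For a $p$ along which the leading coefficient of $U_{22}$ never vanishes, this dimension equals $\deg U_{22}$. Lemma 5 gives $N_{\rm o}\le n$, so $\det\mathscr O_n$ has no zeros. ∎

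*Remark 1.* For $n_{\rm y}\ge2$, the proof uses only that the set of scheduling trajectories is compact, convex and shift invariant, and contains a constant trajectory. It therefore also covers rate bounds $|p(k+1)-p(k)|\le\delta$, with coefficients that are analytic near the admissible scheduling windows.

### D. Exact kernel representations

We can now answer the question of Section II.

**Theorem 2 (Number of equations).** *Consider the pole-free model (1), with $\mathbb P$ as in Section II.*

*(a) If $(A,C)$ is completely observable, then $n_{\rm y}\le\mathbf r(\mathfrak B)\le\max\{n_{\rm y},2\}$.*

*(b) If $(A,C)$ is structurally observable and $\det A$ has no zeros, then*
$$
\mathbf r(\mathfrak B)=\begin{cases}
\infty&\text{if $(A,C)$ is not completely observable,}\\
2&\text{if it is, $n_{\rm y}=1$, and $\det\mathscr O_n$ has a zero,}\\
n_{\rm y}&\text{otherwise.}
\end{cases}
$$

*Proof.* Write an exact representation as $R=[R_{\rm u}\ R_{\rm y}]$. The solutions of $R_{\rm y}y=0$ form the space $\mathcal Y_p$ of free responses on $\mathbb Z$.

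(a) Lemma 5 gives the lower bound. For $n_{\rm y}\ge2$, Theorem 1 and (4) give the upper bound. For $n_{\rm y}=1$, append an output that is identically zero. The enlarged model has an exact representation with two rows, in which we set the added output to zero.

(b) Suppose that an exact $R$ exists. We show that $(A,C)$ is completely observable. Fix $p$. Some $n\times n$ minor of $\mathscr O_n$ is a non-zero analytic function of finitely many samples. Hence there are $p_j\to p$, all equal to $p$ outside one finite interval, such that $\mathscr O_n(p_j)$ has rank $n$. As $A$ is invertible, $\dim\mathcal Y_{p_j}=n$.

For some $k_0$, the coefficients along $p_j$ and $p$ agree whenever $|k|\ge k_0$. Let $\mathcal Y$ consist of the signals that agree with an element of $\mathcal Y_p$ for $k\ge k_0$, and with a possibly different element for $k\le-k_0$. This space is finite-dimensional. It contains every $\mathcal Y_{p_j}$, because state trajectories extend in both directions.

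Fix an inner product on $\mathcal Y$. Along a subsequence, orthonormal bases of the $\mathcal Y_{p_j}$ converge to $n$ orthonormal signals. By continuity of the coefficients, these solve $R_{\rm y}y=0$ along $p$. Thus $\dim\mathcal Y_p\ge n$, and the map $x(0)\mapsto y$ is injective.

By compactness, there is an $N$ such that $x(0)\mapsto y_{[-N,N]}$ is injective for every $p$. Since $A$ is invertible, so is $x(-N)\mapsto y_{[-N,N]}$. Shift invariance now gives complete observability.

Next, let $n_{\rm y}=1$ and let $R$ have one row. Multiplying on the left by a power of $\xi^{-1}$, we may assume that $R_{\rm y}$ has a non-zero constant coefficient. Choose $p$ along which its first and last coefficients never vanish. Then $\deg R_{\rm y}=\dim\mathcal Y_p=n$. Free responses on $\mathbb N$ extend to $\mathbb Z$, so Lemma 5 gives $N_{\rm o}\le n$. Hence $\det\mathscr O_n$ has no zeros. The remaining assertions follow from (a), Theorem 1 and (4). ∎

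The representation (4) also describes the *pole-free annihilators*, that is, the rows over $\mathcal F[\xi]$ that annihilate every $\mathfrak B_p$.

**Corollary 1 (Module of annihilators).** *Let $G$ be completable. Then (4) has full row rank over $\mathcal R[\xi]$, so it is minimal in the sense of [2]. If $[A\ B]$ has rank $n$ over $\mathcal R$, then the rows of (4) form a basis of the left $\mathcal F[\xi]$-module of pole-free annihilators.*

*Proof.* Let $fR=0$. From $U_{21}(\xi I-A)+U_{22}C=0$ and $fU_{22}=0$, we get $fU_{21}=0$. As $U$ is invertible, $f=0$.

Let $[a_{\rm u}\ a_{\rm y}]$ be an annihilator, and write $a_{\rm y}C=Q(\xi I-A)+S$ with $S$ over $\mathcal F$. Every trajectory satisfies
$$
Sx+(a_{\rm u}+a_{\rm y}D+QB)u=0.
$$
For a dense set of $p$, the matrix $[A\ B]\diamond p$ has rank $n$ at all times. For these $p$, the values $x(0),u(0),u(1),\dots$ can be chosen freely in a trajectory on $\mathbb Z$. By continuity, $S=0$ and $a_{\rm u}=-a_{\rm y}D-QB$. Now $[-Q\ a_{\rm y}]G=0$, so $[-Q\ a_{\rm y}]U^{-1}=[0\ f]$ for a row $f$ over $\mathcal F[\xi]$. This gives $[a_{\rm u}\ a_{\rm y}]=fR$. ∎

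### E. Flat outputs

**Definition 5 (Pole-free flat output).** Model (1) has a *pole-free flat output* if there are matrices $\Phi,\Psi$ over $\mathcal F[\xi]$ with the following property. For every $p$, the maps $z=\Phi\operatorname{col}(x,u)$ and $\operatorname{col}(x,u)=\Psi z$ are mutually inverse bijections between the solutions of the state equation on $\mathbb N$ and all signals $z:\mathbb N\to\mathbb R^{n_{\rm u}}$.

**Theorem 3 (Flatness).** *Let $A$ and $B$ be pole-free, with $\mathbb P$ as in Section II and $n_{\rm u}\ge1$. A pole-free flat output exists if and only if $(A,B)$ is completely reachable and either $n_{\rm u}\ge2$, or $n_{\rm u}=1$ and $\det\mathscr R_n$ has no zeros.*

*Proof.* Put $H=[\xi I-A\ \ {-B}]$. We first show that flatness is equivalent to $HV=[I\ 0]$ for a unimodular $V$. Given $V$, take for $\Psi$ its last $n_{\rm u}$ columns, and for $\Phi$ the last $n_{\rm u}$ rows of $V^{-1}$.

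Conversely, flatness gives $H\Psi=0$ and $\Phi\Psi=I$, and $I-\Psi\Phi$ annihilates all solutions. Divide its first $n$ columns by $\xi I-A$. Since $x(0)$ and $u$ are free, this yields $I-\Psi\Phi=QH$. Then $(HQ-I)H=0$ and $\Phi QH=0$. As $\xi I-A$ is monic, $HQ=I$ and $\Phi Q=0$. Thus $V=[Q\ \Psi]$ has inverse $\operatorname{col}(H,\Phi)$.

Let $(\iota p)(k)=p(-k)$. Since $\mathrm q\iota\mathrm q=\iota$, the rule $(f\xi^i)^*=\xi^i(f\circ\iota)$ defines an involution of $\mathcal F[\xi]$ that reverses products. Extend it to matrices by also transposing. Then
$$
H^*=G(A^\top\!\circ\iota,\ -B^\top\!\circ\iota).
$$
The $N$-step observability matrix of this pair is $-\mathscr R_N^\top\circ\iota$, and $HV=[I\ 0]$ is equivalent to $V^*H^*=\operatorname{col}(I,0)$. Theorem 1 gives the result. ∎

*Remark 2.* The identity $HV=[I\ 0]$ also applies on $\mathbb Z$. Hence $\mathfrak B_p$ is the image of $\left[\begin{smallmatrix}0&I\\C&D\end{smallmatrix}\right]\Psi$ for every $p$. This is an image representation with exactly $n_{\rm u}$ free signals and no exceptional scheduling trajectories.

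## V. Exact representations under affine dependence

### A. Polynomial equations

**Corollary 2 (Affine models).** *Let the matrices in (1) be affine, or more generally polynomial, in the scheduling samples. Then the exact representations constructed in Theorem 2 can be chosen with polynomial coefficients. The flat outputs of Theorem 3 can be chosen with rational coefficients whose denominators have no zeros.*

*Proof.* The rational functions with zero-free denominators form a subring of $\mathcal F$ with all the properties listed in Sections III-A and III-B. The constructions use only these properties, so they can be carried out in this subring. Multiplying a kernel representation on the left by a common zero-free denominator does not change its solutions. ∎

### B. Example

Consider a motion with constant velocity, observed by two sensors with measured timing offsets:
$$
\mathrm qx=\begin{bmatrix}1&1\\0&1\end{bmatrix}x,\qquad y_i=x_1+p_ix_2,\quad i=1,2,
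$$
where $\mathbb P=[0,a]^2$ and $a\ge1$. The output matrix is invertible when $p_1\ne p_2$, so the lag in the sense of [2] is one. Put $\delta=p_2-p_1$, $\eta=y_2-y_1$ and $s=1+\mathrm qp_1-p_1$. Eliminating the state and clearing denominators gives
$$
\delta\,\mathrm q\eta=(\mathrm q\delta)\,\eta,\qquad \delta\,(\mathrm qy_1-y_1)=s\eta .
$$
When $p_1\equiv p_2$, every signal with $y_1=y_2$ solves these equations, although $\mathfrak B_p$ has dimension two.

We have $y_i(k)=x_1(0)+(k+p_i(k))x_2(0)$. Hence $\mathscr O_N(p)$ loses rank exactly when all the numbers $k+p_i(k)$ with $0\le k<N$ coincide. This is possible exactly when $N-1\le a$. The model is thus completely observable with $N_{\rm o}=\lfloor a\rfloor+2$. By Lemma 5, every exact representation has at least this order.

Theorem 2 states that two equations suffice, and here they can be written down. Put $h=\lfloor a\rfloor+1$, and use the abbreviations
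$$
\lambda=\frac{\mathrm q^hy_1-y_1}{h+\mathrm q^hp_1-p_1},\qquad \beta=\lambda+\eta-\delta\lambda .
$$
The denominator is at least $h-a>0$. The equations are
$$
\mathrm q\beta=\beta,\qquad \mathrm qy_1-y_1=s\beta. \tag{9}
$$
A system trajectory satisfies (9) with $\beta=\lambda=x_2$. Conversely, (9) makes $\beta$ constant and gives $y_1(k)=\alpha+(k+p_1(k))\beta$ for a constant $\alpha$. Then $\lambda=\beta$, so $\eta=\delta\beta$ and $y_2(k)=\alpha+(k+p_2(k))\beta$. Therefore (9) is exact, with the least possible number of rows and the least possible order.

Now remove the second sensor. Then $\det\mathscr O_2=s$ has a zero, so no single pole-free equation of any order is exact. The two equations (9) with $\beta=\lambda$ are exact.

### C. The assumptions on the scheduling set

Compactness cannot be omitted from Theorem 2. On $\mathbb P=[0,\infty)^2$, the example is still completely observable, since $k+p_1(k)$ is unbounded. An exact representation would restrict to one on every $[0,a]^2$, so its order would exceed every bound.

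Convexity cannot be omitted from Theorem 1. Let $\mathbb P$ be the planar annulus with radii $0.9$ and $1.1$, let $n=1$, and take
$$
A(p)=1+p_1(0)+p_2(1),\qquad C(p)=\operatorname{col}(p_2(0),\,p_1(1)).
$$
If $C(p)=0$, then $A(p)\ne0$ and $C(\mathrm qp)\ne0$. The pair is therefore completely observable, with two outputs.

Let $p(0)$ and $p(1)$ range over the unit circle, and fix all other samples. Normalising $\operatorname{col}(-A,C)$ gives a map from the torus to the sphere $S^2$. It takes the value $e_1$ only at $p(0)=(-1,0)$, $p(1)=(0,-1)$. This point is regular, so the map has degree $\pm1$. The $\xi^0$-coefficient of a completion would be a continuous invertible matrix that maps $\operatorname{col}(-A,C)$ to $e_1$. Its last two rows would trivialise the pull-back of the tangent bundle of $S^2$. This is impossible, because that bundle has Euler number $\pm2$.

## VI. Conclusions and future work

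For completely observable pole-free LPV models on a compact convex scheduling set, the state can be eliminated along all scheduling trajectories at once. With two or more outputs this requires no additional equation, and with one output it requires at most one. Dually, completely reachable models with two or more inputs have a pole-free flat output.

Two questions remain open. The proof gives no explicit bound on the order or the scheduling memory of these representations. The example shows that the order cannot be bounded in terms of the dimensions alone, but a bound that also involves $N_{\rm o}$ may exist. The classification in Theorem 2(b) also leaves out models whose state matrix can be singular.
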